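# Which Functions Are Expected Risks of Probabilistic Grammars?

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-loss of a probabilistic grammar on an unparsed string is the negative logarithm of a polynomial in the rule probabilities. We ask which functions can be the expectation of this loss when string length has exponential tails. The answer is the Gevrey class of order 2. Every such risk lies in this class. Conversely, one context-free grammar with $2d+13$ rules realizes every function of the class on $[0,1]^d$ exactly, apart from a separate convex term in six auxiliary parameters. More generally, tails $\exp(-\delta k^\beta)$ correspond in both directions to Gevrey order $1+1/\beta$. It follows that the optimal parameters of a fixed grammar can form any nonempty closed subset of a cube, and that no estimator achieves any prescribed rate faster than $n^{-1/2}$, even with constants that depend arbitrarily on the distribution.

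## 1 Introduction

Unsupervised estimation of a probabilistic grammar minimizes an empirical log-loss, in the hope of minimizing its expectation. Cohen and Smith [4, 5] bound the difference between the two, assuming that the probability of a derivation decays exponentially with its length. Such bounds do not describe the expected risk itself. Yet its shape determines what the optimal grammars are and how quickly they can be learned.

We ask *which functions of the parameters occur as the expected risk*. One might expect few, since each loss is an elementary analytic function and the losses are averaged with nonnegative, rapidly decreasing weights. We show that exponential decay forces the $m$th derivatives of the risk to be at most $CH^m(m!)^2$, and that in general it forces nothing else. Functions with this growth include compactly supported bumps, so the risk can be prescribed independently on separate regions of parameter space. This has statistical consequences. For a grammar with 15 rules, under the decay assumptions of [4], the optimal parameters can form a Cantor set, Tsybakov's condition can fail near a unique interior optimum, and no rate faster than $n^{-1/2}$ holds for all distributions.

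Earlier regularity results point the other way. Han and Marcus [7] and Tadić [15] prove analyticity of entropy and log-likelihood rates for hidden Markov models under positivity or mixing conditions, and Tadić deduces convergence rates from the Łojasiewicz inequality. Analyticity also underlies singular learning theory, although the Kullback–Leibler divergence of a normal mixture is known to violate it [17]. On the side of universality, Czarnecki et al. [6] find arbitrary patterns in the loss surfaces of neural networks, and Calafiore et al. [3] approximate continuous functions by differences of log-sum-exp functions. Those results are approximate, and the model grows as the error shrinks. Here the model is fixed, the equality is exact, and the class obtained is sharp.

The closest analogue is in the theory of Bernoulli factories. Nacu and Peres [13] show that an $f(p)$-coin can be simulated from a $p$-coin, with exponential tails on the number of tosses, precisely when $f$ is analytic. Holtz et al. [10] match polynomial tails to Hölder classes. Those theorems concern series of positive polynomials. Ours concerns averages of their logarithms, which leads to a different class and a different construction.

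In §2 we fix notation and assumptions. In §3 we prove that expected risks are Gevrey functions. In §4 we construct a universal grammar, and in §5 we prove the converse and its consequences for learning. The scope of the results is discussed in §6, and §7 concludes.

## 2 Probabilistic Grammars

We consider probabilistic context-free grammars in which each nonterminal has one or two rules. If $K$ nonterminals have two rules, the parameter is $\theta\in[0,1]^K$, and the rules of the $j$th have probabilities $\theta_j$ and $1-\theta_j$. The probability $h_\theta(z)$ of a derivation $z$ is the product of the probabilities of its $|z|$ rule applications. For a string $x$, let $D_x$ be its set of derivations and let $h_\theta(x)=\sum_{z\in D_x}h_\theta(z)$. Let $\Lambda(k)$ be the number of derivations of length $k$.

The data distribution $\mathbb P$ need not equal any $h_\theta$. We call a distribution on derivations, and also its marginal on strings, *admissible* if it meets the assumptions of [4, §2]:

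- For some $\alpha$, we have $|x|\le|z|\le\alpha|x|$ whenever $z\in D_x$.
- For some $L$ and some $r,q<1$, we have $\mathbb P(z)\le Lr^{|z|}$ and $\Lambda(k)r^k\le q^k$.

The remaining assumption of [4], finite expected rule counts, follows from these.

We say that $\mathbb P$ has *decay $(\beta,\delta)$*, for $\beta,\delta>0$, if
$$\mathbb E\exp(\delta|x|^\beta)<\infty .$$
An admissible distribution satisfies $\mathbb P(|z|=k)\le Lq^k$, so it has decay $(1,\delta)$ for every $\delta<\log(1/q)$.

## 3 The Learning Setting

The unsupervised loss is $f_\theta(x)=-\log h_\theta(x)$, and the expected risk is $R(\theta)=\mathbb E f_\theta(x)$. An estimator maps $n$ independent strings to a parameter value. Its *excess risk* is the risk at that value minus $\min R$.

A smooth function is *$(s,H)$-Gevrey* on a set if, for some $C$ and all $m$, its partial derivatives of order $m$ are bounded there by $CH^m(m!)^s$. We call $s$ the *order*. Order 1 is analyticity. We use two standard facts [14]. For every $s>1$ and every compact set, there is a $[0,1]$-valued function of order $s$ that equals 1 on the set and is supported in any prescribed neighborhood of it. Also, a compactly supported function of order $s$ has Fourier transform $O(\exp(-c|\zeta|^{1/s}))$ for some $c>0$.

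The "proper approximations" of [4] restrict $\theta$ to boxes $[\gamma,1-\gamma]^K$. The risk is Gevrey on each such box.

**Proposition 3.1.** *Suppose that $|z|\le\alpha|x|$ for all $z\in D_x$, and that $\mathbb P$ has decay $(\beta,\delta)$. Then $R$ is $(1+1/\beta,H)$-Gevrey on $[\gamma,1-\gamma]^K$, with $H=3\alpha\gamma^{-1}(\beta\delta)^{-1/\beta}$.*

*Proof.* Fix $x$ and a point $\theta$ of the box. Perturb each coordinate by a complex number of modulus at most $\gamma/(3\alpha|x|)$. Each $h_\theta(z)$ with $z\in D_x$ is multiplied by a factor within $e^{1/3}-1<1/2$ of 1. These terms are positive, so the same holds for their sum. The change in $f_\theta(x)$ is therefore holomorphic and bounded by 1. By Cauchy's estimate, its derivatives of order $m\ge1$ are at most $m!\,(3\alpha|x|/\gamma)^m$. Also $0\le f_\theta(x)\le\alpha|x|\log(1/\gamma)$.

Applying $u^m\le m!\,e^u$ to $u=\beta\delta|x|^\beta$ gives
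$$|x|^m\le(\beta\delta)^{-m/\beta}(m!)^{1/\beta}e^{\delta|x|^\beta}.$$
We may therefore differentiate under the expectation, and the bound follows. $\square$

Order 2 already appears in a familiar, correctly specified model.

**Example 3.2.** Take a mixture of two unigram models:
$$S\to T_1\mid T_2,\qquad T_i\to E_iT_i\mid E_i,\qquad E_i\to\mathtt a\mid\mathtt b .$$
Let $\mathbb P$ be the model with all probabilities $1/2$. It is admissible with $r=1/2$ and $q=2^{-1/3}$. Now give $E_1\to\mathtt a$ and $E_2\to\mathtt b$ probability $e^t/(2\cosh t)$. If $Y$ is the number of $\mathtt a$'s minus the number of $\mathtt b$'s, then
$$R(t)=\text{const}+2\log\cosh t-\mathbb E\log\cosh(tY).$$
By the product formula for $\cosh$, the coefficient of $t^{2m}$ in $\log\cosh t$ has modulus at least $(2/\pi)^{2m}/m$. The string $\mathtt a^m$ shows that $\mathbb EY^{2m}\ge4^{-m}m^{2m}$. Hence $|R^{(2m)}(0)|\ge c^m((2m)!)^2$ for some $c>0$ and all large $m$.

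## 4 A Universal Grammar

For $d\ge1$, let $\boldsymbol G_d$ have terminals $\mathtt a,\mathtt b,\mathtt c,\#$ and the following $2d+13$ rules, where $\varepsilon$ is the empty string:
$$
\begin{aligned}
&S\to U\,\#\,T\,\#\,U,\qquad T\to VA_1V\mathtt c\;VA_2V\mathtt c\cdots VA_dV\mathtt c\;T\mid\varepsilon,\\
&A_j\to\mathtt{ab}\mid\mathtt{ba}\quad(1\le j\le d),\\
&V\to XV\mid\varepsilon,\qquad U\to WU\mid\varepsilon,\qquad W\to X\mid Y,\qquad X\to\mathtt a\mid\mathtt b,\qquad Y\to\mathtt c\mid\#.
\end{aligned}
$$
From now on $\theta_j$ is the probability of $A_j\to\mathtt{ab}$, and $\phi\in[0,1]^6$ holds the parameters of $T,V,U,W,X,Y$. No parameters are tied.

The grammar satisfies $|x|\le|z|\le3|x|$. Indeed, each symbol generated below $U$ takes three steps. A piece $VA_jV\mathtt c$ with $l+1\ge3$ symbols takes $2l-1$ steps, or $2l$ if we charge it for the $T$-rule. The four remaining steps go with the two symbols $\#$ of the start rule.

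We first encode positive polynomials as strings (§4.1), and then measure functions by their Fourier coefficients (§4.2). The main step (§4.3) produces a wave of frequency $\xi$ from a positive combination of strings of length $O(|\xi|^{1/(1+\beta)})$.

### 4.1 Encoding Polynomials as Strings

The *cost* of a positive rational with prime factorization $\prod p^{e_p}$ is $\sum|e_p|\,p$. Cost is subadditive under products and quotients, and a positive integer $M$ has cost at most $M$.

**Lemma 4.1.** *Let $k,k'\ge1$ and $J\ge2$ be integers. Let $v_1,\dots,v_J\in\{0,\dots,k\}^d$, and let $M_1,\dots,M_J$ be positive integers of cost at most $k'$. Put*
$$Q(\theta)=\sum_{i=1}^JM_i\prod_{j=1}^d(1+\theta_j)^{v_{ij}}(2-\theta_j)^{k-v_{ij}}.$$
*There is a string $x$ with $|x|\le7dJ(k+k')$ such that, for some positive integers $e_l,e'_l$,*
$$h_{\theta,\phi}(x)=Q(\theta)\prod_{l=1}^6\phi_l^{e_l}(1-\phi_l)^{e'_l}. \tag{1}$$

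*Proof.* A yield of $T$ is a table with $d$ columns, read row by row. Its entries are words over $\{\mathtt a,\mathtt b\}$, each terminated by $\mathtt c$. A parse chooses one occurrence of $\mathtt{ab}$ or $\mathtt{ba}$ in every entry. Summing the probability of the $A_j$-rule over the choices for an entry in column $j$ gives
$$\mathtt{abab}\mapsto1+\theta_j,\qquad\mathtt{baba}\mapsto2-\theta_j,\qquad(\mathtt{ab})^p\mathtt a\mapsto p .$$

We build a table $w_i$ for the $i$th term of $Q$. In its first $k$ rows, column $j$ has $v_{ij}$ copies of $\mathtt{abab}$ and $k-v_{ij}$ copies of $\mathtt{baba}$. Write $M_i=p_1\cdots p_{k'}$ with each $p_l$ prime or 1, so that $\sum p_l\le2k'$. Append $k'$ rows, the $l$th having $(\mathtt{ab})^{p_l}\mathtt a$ in the first column and $\mathtt{aba}$ elsewhere. Finally, lengthen one run of $\mathtt a$'s and one run of $\mathtt b$'s by $2k'-\sum p_l$ letters each. This does not change the value of any entry.

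All the tables now contain the same number of each terminal. Their common length is $5dk+(4d+2)k'\le6d(k+k')$. Let $x=\#w_1\#\cdots\#w_J\#$, which has the required length.

A derivation of $x$ selects one table for $T$, parses it, and generates the rest of $x$ in a unique way from the two copies of $U$. Every derivation uses $A_j$-rules $d(k+k')$ times in total, each time consuming one $\mathtt a$ and one $\mathtt b$. The counts of the twelve rules of $T,V,U,W,X,Y$ are therefore the same in all derivations. Since $J\ge2$, they are all positive. Summing over derivations gives (1). $\square$

We call these strings *codewords* and write $\ell_x=-\log Q$. On $[0,1]^d$ we have $1\le Q\le|D_x|\le2^{3|x|}$, so $|\ell_x|\le3|x|$. Taking $k=1$, all $2^d$ vectors $v_i$, and $M_i=1$ gives a *null codeword* $x_0$, for which $Q=3^d$ is constant.

We use the coordinates
$$t_j=\log\frac{1+\theta_j}{2-\theta_j},$$
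which map $[0,1]^d$ onto $B=[-\log2,\log2]^d\subset(-1,1)^d$. With $\Omega(t)=\sum_j\log(1+e^{t_j})$,
$$\ell_x(t)=k\,\Omega(t)-\log\sum_iM_ie^{v_i\cdot t}+\text{const}. \tag{2}$$

### 4.2 Approximation in a Weighted Fourier Norm

Fix $\beta>0$, and put $s=1+1/\beta$ and $s'=(1+s)/2$. Write $|\xi|$ for the $\ell^1$ norm and put $\omega(\xi)=|\xi|^{1/s}$, a subadditive function. Given $\tau>0$ and a real function $u$ on $B$, define
$$\|u\|=\inf\Big\{\sum_{\xi\in\mathbb Z^d\setminus0}|c_\xi|e^{\tau\omega(\xi)}\ :\ u=\text{const}+\operatorname{Re}\sum_\xi c_\xi e^{i\xi\cdot t}\text{ on }B\Big\}.$$
This seminorm ignores constants, is countably subadditive, and satisfies $|u(t)-u(0)|\le2\|u\|$.

Constants $c,C,c_i,C_i$ below depend only on $d$ and $\beta$. Constants $C_\tau$ may also depend on $\tau$. Fix $[0,1]$-valued cutoffs $\chi,\chi_1$ of order $s'$. The first equals 1 on $B$ and is supported in $(-1,1)^d$. The second equals 1 on $[-1,1]^d$ and is supported in $(-2,2)^d$. Our Fourier transform is $\hat u(\zeta)=\int u(t)e^{-i\zeta\cdot t}dt$.

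**Utility Lemma 4.2.**

*(a) Let $0<\rho\le1$. Suppose that on $[-1,1]^d$ we have $|u|\le1$ and $|\partial_j^mu|\le(Hm^{s'}+m/\rho)^m$ for all $j$ and all $m\ge1$. Then $\|u\|\le\exp(C_{\tau,H}\,\rho^{-\beta})$. In particular this holds, with $H=1$, if $u$ is holomorphic and bounded by 1 on the coordinatewise complex $\rho$-neighborhood of $[-1,1]^d$.*

*(b) If $u(t)=\operatorname{Re}\int F(\zeta)e^{i\zeta\cdot t}d\zeta$ on $B$, then $\|u\|\le C_\tau\int|F|e^{\tau\omega}$.*

*(c) Let $g$ be $(s,H)$-Gevrey in $\theta$ on a neighborhood of $[0,1]^d$. Then $g$, as a function of $t$, has $\|g\|<\infty$ for $\tau=c_1H^{-1/s}$.*

*Proof.* (a) Let $c_\xi$ be the Fourier coefficients of $\chi u$ on $[-\pi,\pi]^d$. Integrate by parts $m$ times in the largest coordinate of $\xi$. By Leibniz's rule, for some $H'$ depending on $H$ and $\chi$,
$$|c_\xi|\le\big(d(H'm^{s'}+m/\rho)/|\xi|\big)^m.$$
Take $m=\lceil(\tau+1)\omega(\xi)\rceil$. Since $|\xi|=\omega(\xi)^s$, $s'<s$ and $s-1=1/\beta$, the base is at most $1/e$ once $\omega(\xi)\ge C_{\tau,H}\rho^{-\beta}$. These frequencies contribute at most $\sum_\xi e^{-\omega(\xi)}<\infty$. For the others, use $|c_\xi|\le1$. The last assertion follows from Cauchy's estimate.

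(b) The Fourier coefficients of $\chi(t)\int Fe^{i\zeta\cdot t}d\zeta$ are $(2\pi)^{-d}\int F(\zeta)\hat\chi(\xi-\zeta)d\zeta$. Use $\omega(\xi)\le\omega(\zeta)+\omega(\xi-\zeta)$ and the decay of $\hat\chi$.

(c) The $i$th derivative of $\theta_j=(2e^{t_j}-1)/(1+e^{t_j})$ is at most $i!\,C^i$. Write $C_g$ for constants that depend on $g$ and $H$. Faà di Bruno's formula gives
$$\frac{|\partial_{t_j}^mg|}{m!}\le C_gC^m\sum_{i=1}^m\binom{m-1}{i-1}H^i(i!)^{s-1}\le C_g'(2CH)^m(m!)^{s-1},$$
because $H^i(i!)^{s-1}$ is eventually increasing.

Multiply $g$ by a cutoff of order $s'$ that equals 1 on $B$ and has small enough support. As $s'<s$, the product has pure $m$th derivatives at most $C_g(CHm^s)^m$. So $|c_\xi|\le C_g(dCHm^s/|\xi|)^m$. Choosing $m=\lfloor(|\xi|/(edCH))^{1/s}\rfloor$ gives $|c_\xi|\le C_g\exp(-2c_1H^{-1/s}\omega(\xi))$ for a suitable $c_1$. $\square$

If length is not restricted, a single codeword approximates any target. The use of positive Bernstein coefficients here follows the use of Pólya's theorem in [12].

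**Lemma 4.3.** *If $\|u\|<\infty$ and $\epsilon>0$, some codeword $x$ satisfies $\|u-\ell_x\|<\epsilon$.*

*Proof.* By truncating a series, we may assume that $u$ is a trigonometric polynomial. Put $y_j=e^{t_j}/(1+e^{t_j})=(1+\theta_j)/3$. As a function of $y$, $e^{-u/2}$ is holomorphic on the polydisc $|y_j-1/2|<1/2$. A small closed complex neighborhood $\mathcal U$ of $[-1,1]^d$ in the $t$-variables corresponds to a compact subset of this polydisc.

Let $q_n$ be the Taylor polynomials of $e^{-u/2}$ at the center, and put $p_n=q_n^2+1/n$. Then $p_n>0$ on $[0,1]^d$, and $p_ne^u\to1$ uniformly on $\mathcal U$. By Utility Lemma 4.2(a), $\|u+\log p_n\|\to0$. Fix $p=p_n$ with $n$ large.

In the basis $\binom kvy^v(1-y)^{k-v}$, the monomial $y^e$ has coefficients $\binom ve/\binom ke=(v/k)^e+O(1/k)$. So the coefficients of $p$ in the tensor product basis are $p(v/k)+O(1/k)$, which are positive for large $k$. Replace them by nearby positive rationals. This changes $\log p$ arbitrarily little on $\mathcal U$, and hence in norm. Clearing denominators gives a polynomial $Q$ as in Lemma 4.1. $\square$

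### 4.3 Constructing Waves from Short Strings

We will integrate over translates of one loss function and then discretize the integral. The next two lemmas supply nodes of small cost and nonnegative weights. The second uses the standard duality argument for positive quadrature; compare [11].

**Utility Lemma 4.4.** *For each integer $p\ge1$ there is $C(p)$ such that, for large $k$, every $b\in[-2,2]$ is within $k^{-p}$ of the finite set*
$$\mathcal N_k=\{k^{-1}\log\varrho:\ \varrho\text{ a positive rational of cost at most }C(p)k\}.$$

*Proof.* Let $n=\lceil\sqrt k\rceil$ and $\gamma_0=\log2$. For $1\le i\le2p$, let
$$\gamma_i=\Big|\sum_{l=0}^i(-1)^l\binom il\log(n+l)\Big|.$$
This is the logarithm of a rational of cost $O_p(n)$. By the mean value theorem for finite differences, it equals $(i-1)!/u^i$ for some $u\in[n,n+i]$.

Successive division with remainder writes $kb$ as $\sum_{i=0}^{2p}e_i\gamma_i$ plus a remainder in $[0,\gamma_{2p})$. The $e_i$ are integers, with $|e_0|=O(k)$ and $0\le e_i\le\gamma_{i-1}/\gamma_i=O_p(n)$ for $i\ge1$. The total cost is $O_p(k+n^2)=O_p(k)$. After division by $k$, the remainder is $O_p(k^{-p-1})$. $\square$

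**Utility Lemma 4.5.** *Let $\mathcal N$ be a finite subset of a compact interval $I$, and suppose every point of $I$ is within $|I|/(16m^4)$ of $\mathcal N$. Then some nonnegative measure on $\mathcal N$ agrees with Lebesgue measure on $I$ for all polynomials of degree at most $m$.*

*Proof.* Take $I=[0,1]$. By Farkas' lemma, it suffices to show that $\int q\ge0$ whenever $\deg q\le m$, $q\ge0$ on $\mathcal N$, and $\max_I|q|=1$. Markov's polynomial inequality gives $|q'|\le2m^2$, so $q\ge-1/(8m^2)$ on $I$. Thus $\max q=1$, and $q\ge1/2$ on an interval of length $1/(4m^2)$. Hence $\int q\ge0$. $\square$

For a measure $\mu\ge0$ on codewords, write
$$\ell_\mu=\sum_x\mu(x)\ell_x,\qquad\mathcal W(\mu)=\sum_x\mu(x)e^{\delta|x|^\beta}.$$

**Proposition 4.6.** *There is $c_2>0$ such that the following holds for every $\tau>0$, with $\delta=c_2\tau^{1+\beta}$. For every $\xi\in\mathbb Z^d\setminus0$ and every real $\eta$, there is a finitely supported measure $\mu\ge0$ on codewords with*
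$$\|\cos(\xi\cdot t+\eta)-\ell_\mu\|\le\tfrac12e^{\tau\omega(\xi)},\qquad\mathcal W(\mu)\le C_\tau e^{\tau\omega(\xi)}.$$

*Proof.* Any finite set of frequencies is handled by Lemma 4.3. Approximate each of $\pm\cos(\xi\cdot t)$ and $\pm\sin(\xi\cdot t)$ to within $1/4$, and combine two of the codewords with weights $|\cos\eta|$ and $|\sin\eta|$.

We may therefore let $m=|\xi|\to\infty$ with $\tau$ fixed. All estimates will be uniform in $\eta$. Write $\omega=\omega(\xi)$, and set $k=\lceil2\pi m/(\tau\omega)\rceil$. For large $m$,
$$\pi m/k\le\tau\omega/2,\qquad k^\beta=(1+o(1))(2\pi/\tau)^\beta\omega,\qquad m^{(1-1/s)/2}\le k\le m. \tag{3}$$
Define
$$\Phi(u)=\log\Big(1+\sum_je^{u_j}\Big),\qquad\Phi_k(t)=\Phi(kt),\qquad F_b(t)=k\,\Omega(t)-\Phi_k(t-b).$$

*Step 1: a signed density.* Let $\mathcal D=(-1)^{d+1}\partial_1\cdots\partial_d(\partial_1+\dots+\partial_d)$. Then
$$\kappa(u):=\mathcal D\Phi(u)=\frac{d!\,e^{u_1+\dots+u_d}}{(1+\sum_je^{u_j})^{d+1}}.$$
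The substitution $v_j=e^{u_j}$ and Dirichlet's integral give
$$\hat\kappa(y)=\Gamma\Big(1+i\sum_jy_j\Big)\prod_j\Gamma(1-iy_j).$$
In particular, $\kappa$ is a probability density and $|\hat\kappa|\le1$.

From $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ and $|\coth u-1/u|\le1$, we see that $\log|\hat\kappa|$ is $\pi$-Lipschitz in the $\ell^1$ norm. By (3), $|\hat\kappa(\xi/k)|\ge e^{-\tau\omega/2}$. Moreover, the ratio $\Delta(\zeta)=\hat\kappa((\xi+\zeta)/k)/\hat\kappa(\xi/k)$ satisfies
$$|\Delta(\zeta)|\le\exp\big(\pi\min(|\zeta|,m)/k\big)\le e^{\tau\omega(\zeta)/2}. \tag{4}$$
Since $(\Gamma'/\Gamma)(1+iy)=O(\log(2+|y|))$ and $(\log m)/k\to0$, we have $\Delta(\zeta)\to1$ for each fixed $\zeta$.

Set
$$w(b)=\operatorname{Re}\frac{\mathcal D\big(\chi(b)e^{i(\xi\cdot b+\eta)}\big)}{k\,\hat\kappa(\xi/k)}.$$
Then $|w|\le Z:=Cm^{d+1}e^{\tau\omega/2}$, where we take $C\ge1$. Moving $\mathcal D$ across the convolution and using $\mathcal D\Phi_k(t)=k^{d+1}\kappa(kt)$, we get
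$$(w*\Phi_k)(t)=\operatorname{Re}\,(2\pi)^{-d}\int\hat\chi(\zeta)\Delta(\zeta)e^{i((\xi+\zeta)\cdot t+\eta)}d\zeta .$$
With $\Delta$ replaced by 1, the right side equals $\cos(\xi\cdot t+\eta)$ on $B$. Utility Lemma 4.2(b), the bound (4) and dominated convergence give
$$\|w*\Phi_k-\cos(\xi\cdot t+\eta)\|\le C_\tau e^{\tau\omega}\int|\hat\chi(\zeta)|\,|\Delta(\zeta)-1|\,e^{\tau\omega(\zeta)}d\zeta=o(e^{\tau\omega}). \tag{5}$$

*Step 2: a nonnegative density.* Put $w_+=Z\chi_1-w$, so that $0\le w_+\le2Z$. Then
$$\int w_+(b)F_b\,db=w*\Phi_k-Z\,\chi_1*\Phi_k+k\,\Omega\int w_+ .$$
The two new terms are large, but they do not oscillate. On $[-1,1]^d$ we have $|\partial_j^l(\chi_1*\Phi_k)|\le Ck\sup|\partial_j^l\chi_1|$ for all $l\ge0$, and $\Omega$ is a fixed analytic function. By Utility Lemma 4.2(a),
$$\Big\|\int w_+(b)F_b\,db-w*\Phi_k\Big\|\le C_\tau kZ=o(e^{\tau\omega}). \tag{6}$$

*Step 3: discretization.* Let $\mathcal U$ be the complex $1/(2k)$-neighborhood of $[-1,1]^d$. The function $\Phi$ is holomorphic where all $|\operatorname{Im}u_j|\le1$, since there $1+\sum e^{u_j}$ has real part at least 1. For $t\in\mathcal U$ and $b\in[-2,2]^d$, Cauchy's estimate bounds the $b$-derivatives of $F_b(t)$ of order $l$ by $Ck(2k)^ll!$.

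For $l\le m+d+1$, the derivatives of order $l$ of $\chi$, $\chi_1$ and $e^{i\xi\cdot b}$ are at most $(Cm^s)^l$. Since $k\le m$, Leibniz's rule gives an integer $C_1$, independent of $\tau$, such that all $b$-derivatives of order $m$ of $w_+(b)F_b(t)$ are at most $Zm^{C_1m}$.

Divide $[-2,2]^d$ into cubes of side $m^{-C_1-1}$. On each cube, $w_+(b)F_b(t)$ differs from a Taylor polynomial in $b$ of degree $m-1$ by at most $Z(d/m)^m\le Ze^{-m}$.

By (3), we can fix $p=p(d,\beta)$ with $k^{-p}\le m^{-C_1-6}$. By Utility Lemma 4.4, every point of a side $I$ of a cube is within $2m^{-C_1-6}\le|I|/(16m^4)$ of $\mathcal N_k\cap I$. Apply Utility Lemma 4.5 to the sides, take products, and sum over the cubes. We obtain a measure $\nu\ge0$ on $\mathcal N_k^d$, of mass $4^d$, such that
$$E(t)=\int w_+(b)F_b(t)\,d\nu(b)-\int w_+(b)F_b(t)\,db$$
is holomorphic and bounded by $2\cdot4^dZe^{-m}$ on $\mathcal U$. Since $k^\beta=O(\omega)$ and $\omega=o(m)$, Utility Lemma 4.2(a) gives
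$$\|E\|\le CZ\exp(-m+C_\tau k^\beta)=o(1). \tag{7}$$

*Step 4: codewords.* For $b\in\mathcal N_k^d$, each $e^{-kb_j}$ is a rational of cost at most $C(p)k$. Let $M_0$ be the product of their denominators, and put $M_j=M_0e^{-kb_j}$. Apply Lemma 4.1 to these $d+1$ integers, with exponent vectors $0$ and $k$ times the standard basis vectors. By (2), the resulting codeword $x_b$ has $\ell_{x_b}=F_b+\text{const}$. Its length is at most $C_2k$, with $C_2$ independent of $\tau$.

Let $\mu$ be the image of $w_+\nu$ under $b\mapsto x_b$. The first claimed bound follows from (5), (6) and (7). For the second, take $c_2=(2\pi C_2)^{-\beta}/4$. By (3),
$$\mathcal W(\mu)\le2\cdot4^dZ\,e^{\delta(C_2k)^\beta}=\exp\big((\tfrac34+o(1))\tau\omega\big).\qquad\square$$

## 5 Realization Results

We now prove the converse of Proposition 3.1. It matches both the order $1+1/\beta$ and the scaling $H\asymp\delta^{-1/\beta}$.

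**Theorem 5.1.** *Let $d\ge1$, $\beta>0$ and $s=1+1/\beta$. There is $c=c(d,\beta)>0$ with the following property. For every real function $g$ that is $(s,H)$-Gevrey on a neighborhood of $[0,1]^d$, there is a distribution $\mathbb P$ on codewords of $\boldsymbol G_d$, with decay $(\beta,cH^{-\beta})$, such that*
$$R(\theta,\phi)=g(\theta)+R_0(\phi)\qquad\text{for all }\theta\in[0,1]^d,\ \phi\in(0,1)^6 .$$
*The function $R_0$ is strictly convex and tends to infinity at the boundary.*

*If $s<2$, or if $s=2$ and $H\le c/\log64$, then $\mathbb E\,64^{|x|}<\infty$, and $\mathbb P$ is admissible with $\alpha=3$, $r=1/4$ and $q=1/2$.*

*Proof.* Take $\tau=c_1H^{-1/s}$, so that $\|g\|<\infty$ by Utility Lemma 4.2(c). Take $\delta=c_2\tau^{1+\beta}$, which has the form $cH^{-\beta}$. Let $C_\tau$ be the constant of Proposition 4.6.

We first remove the approximation error, by the iteration familiar from the open mapping theorem. Suppose $\|u\|<\epsilon$. Write
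$$u=\text{const}+\sum_\xi a_\xi\cos(\xi\cdot t+\eta_\xi),\qquad a_\xi\ge0,\qquad\sum_\xi a_\xi e^{\tau\omega(\xi)}<\epsilon .$$
Add the measures of Proposition 4.6 with weights $a_\xi$. This gives $\mu_1\ge0$ with $\mathcal W(\mu_1)\le C_\tau\epsilon$ and $\|u-\ell_{\mu_1}\|<\epsilon/2$. Repeat with the remainder $u-\ell_{\mu_1}$, and so on. The sum $\mu$ of the resulting measures satisfies
$$\mathcal W(\mu)\le2C_\tau\epsilon,\qquad u=\ell_\mu+\text{const}\ \text{ on }B. \tag{8}$$
The series of losses converge absolutely and uniformly, because $|\ell_x|\le3|x|$ and $\mathcal W(\mu)<\infty$.

Now put $\epsilon=1/(4C_\tau)$. By Lemma 4.3, some codeword $x_1$ has $\|g-\frac12\ell_{x_1}\|<\epsilon$. Apply (8) to this difference. The resulting $\mu$ has mass at most $\mathcal W(\mu)\le1/2$. Form $\mathbb P$ by adding to $\mu$ a mass $1/2$ at $x_1$ and placing the remaining mass at the null codeword. Then $\mathbb P$ has decay $(\beta,\delta)$, and $\mathbb E\ell_x=g+\text{const}$. By (1), the rest of the risk is
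$$R_0(\phi)=\text{const}-\sum_{l=1}^6\big(\mathbb E[e_l]\log\phi_l+\mathbb E[e'_l]\log(1-\phi_l)\big),$$
and all twelve coefficients are positive and finite.

In the last two cases of the statement, $\beta>1$, or $\beta=1$ and $\delta\ge\log64$. So $L=\mathbb E\,64^{|x|}$ is finite. Distribute the mass of each string arbitrarily among its derivations. Then $\mathbb P(z)\le L\,64^{-|x|}\le L\,4^{-|z|}$. Finally $\Lambda(k)\le2^k$, because each step of a leftmost derivation has at most two options. $\square$

Any Gevrey germ of order $s>1$ extends to the cube by means of a cutoff. Proposition 3.1 and Theorem 5.1 therefore answer our question. *Up to additive constants, the germs of $\theta\mapsto R(\theta,\phi)$ at interior points, as $\mathbb P$ ranges over distributions with decay $(\beta,\delta)$ for some $\delta$, are exactly the Gevrey germs of order $1+1/\beta$.* Admissible distributions realize every germ of order less than 2. They also realize every germ of order 2 after magnification, since $g(\theta_0+\epsilon(\theta-\theta_0))$ has constant $\epsilon H$.

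### 5.1 Risk Minimizers

The supervised risk is convex, so its minimizers form a convex set. If the data come from the grammar itself, the unsupervised minimizers are the solutions of the polynomial equations $h_\theta(x)=\mathbb P(x)$. Admissibility alone gives no such structure.

**Corollary 5.2.** *For every nonempty closed set $E\subseteq[0,1]^d$, there is an admissible distribution for $\boldsymbol G_d$ whose set of risk minimizers is $E\times\{\phi^*\}$ for some $\phi^*$. Distinct minimizers define distinct distributions on strings.*

*Proof.* Choose countably many nonnegative cutoffs $g_i$ of order $3/2$ that vanish on $E$ and whose positivity sets cover $\mathbb R^d\setminus E$. Multiply each by a positive constant so that its derivatives of order $m$ are at most $(m!)^{7/4}$ for all $m$. Then $g=\sum2^{-i}g_i$ has order $7/4$ and zero set $E$. Apply Theorem 5.1.

For the last claim, use Lemma 4.1 with $k=1$ and two equal terms. At $\phi=\phi^*$, the string probabilities determine $\prod_j(1+\theta_j)^{v_j}(2-\theta_j)^{1-v_j}$ for each $v\in\{0,1\}^d$. Ratios of these products determine $\theta$. $\square$

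Fast rates are commonly derived from a condition of Tsybakov type [16],
$$\mathbb E\big[(f-f^*)^2\big]\le C\,(\mathbb Ef-\mathbb Ef^*)^\lambda, \tag{9}$$
where $f^*$ is the loss at the optimum and $\lambda>0$. Cohen and Smith [5] observe that such a condition can fail when it is imposed on the whole class. Near a unique interior optimum, however, the supervised loss satisfies (9) with $\lambda=1$, because the risk has a positive definite Hessian and the loss is $O(|z|)$-Lipschitz. Without supervision, even the local condition can fail.

**Corollary 5.3.** *There is an admissible distribution for $\boldsymbol G_1$ with a unique risk minimizer, which is interior, such that (9) fails in every neighborhood of the minimizer for all $C,\lambda>0$.*

*Proof.* The function $g(\theta)=\exp(-(\theta-1/2)^{-2})$, with $g(1/2)=0$, has order $3/2$. Let $x$ be a codeword with $Q=2(1+\theta)$. Mix the point mass at $x$, in equal parts, with a distribution realizing $2g-\ell_x$. The unique minimizer is $(1/2,\phi^*)$. At $(\theta,\phi^*)$ the excess risk is $g(\theta)$, while the left side of (9) is at least $\frac12\log^2(2(1+\theta)/3)$. Let $\theta\to1/2$. $\square$

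### 5.2 Rates of Convergence

For each admissible distribution, the supervised relative-frequency estimator has excess risk $O(1/n)$ in probability, by the central limit theorem and a Taylor expansion. Nothing similar holds without supervision, whatever estimator is used. In the next theorem the distribution does not change with $n$.

**Theorem 5.4.** *Let $a_n>0$ tend to zero. For every estimator of the parameters of $\boldsymbol G_1$, there is an admissible distribution such that, for infinitely many $n$, the excess risk is at least $a_n/\sqrt n$ with probability at least $1/5$.*

The proof uses the random-sign method for individual lower bounds [1]. Rates of the same form are known for agnostic classification [8, 9]. Theorem 5.1 is what allows infinitely many independent tests to be placed inside one polynomial model.

*Proof.* Consider the $2^i$ closed intervals at stage $i$ of the middle-thirds Cantor construction. Choose $g_i$ of order $3/2$, with $|g_i|\le1$, equal to $1$ on the left children and to $-1$ on the right children. Every sign sequence is then $(g_i(\theta))_{i\ge1}$ for some $\theta$.

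Let $\mathbb P_i^\pm$ realize $\pm g_i$ as in Theorem 5.1. Choose $w_i>0$ with
$$\sum_iw_i\big(\mathbb E_{\mathbb P_i^+}64^{|x|}+\mathbb E_{\mathbb P_i^-}64^{|x|}\big)\le1 .$$
Choose $n_1<n_2<\cdots$ with $a_{n_i}\le w_i/3$, and put $\epsilon_i=1/(3\sqrt{n_i})$. For $\sigma\in\{\pm1\}^{\mathbb N}$, let $\mathbb P_\sigma$ be the mixture that gives weight $w_i(1\pm\sigma_i\epsilon_i)/2$ to $\mathbb P_i^\pm$ and the remaining weight to the null codeword. It has $\mathbb E\,64^{|x|}<\infty$, so it is admissible.

Its risk is $\sum_iw_i\epsilon_i\sigma_ig_i(\theta)$ plus a function of $\phi$. The sum has minimum $-\sum_iw_i\epsilon_i$. The excess risk at $(\theta,\phi)$ is therefore at least
$$\sum_iw_i\epsilon_i\big(1+\sigma_ig_i(\theta)\big), \tag{10}$$
and every term is nonnegative.

Let $\hat\theta_n$ be the estimate of $\theta$, and let $\pi_i(\sigma)$ be the probability under $\mathbb P_\sigma$ that $\sigma_ig_i(\hat\theta_{n_i})\ge0$. Suppose that $\sigma$ and $\sigma'$ differ only at $i$. Their vectors of mixture weights, $p$ and $p'$, satisfy
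$$\sum_l\big(\sqrt{p_l}-\sqrt{p'_l}\big)^2=2w_i\Big(1-\sqrt{1-\epsilon_i^2}\Big)\le2\epsilon_i^2 .$$
Squared Hellinger distance is subadditive over products, and it does not increase when the mixture labels are hidden. So the laws of $n_i$ samples are within $\sqrt{2n_i}\,\epsilon_i<1/2$ in total variation. It follows that $\pi_i(\sigma)+\pi_i(\sigma')\ge1/2$.

For uniformly random $\sigma$, each $\pi_i$ thus has mean at least $1/4$. By the reverse Fatou lemma, some $\sigma$ has $\limsup_i\pi_i(\sigma)\ge1/4$. On the event defining $\pi_i$, the bound (10) is at least $w_i\epsilon_i\ge a_{n_i}/\sqrt{n_i}$. $\square$

The exponent $1/2$ is exact for these distributions. A codeword of $\boldsymbol G_1$ has $|\partial_\theta\ell_x|\le k\le|x|$. Writing $\mathbb E_n$ for the sample mean, the $\theta$-part of the excess risk of empirical risk minimization is at most $\int_0^1|(\mathbb E_n-\mathbb E)\partial_\theta\ell_x|\,d\theta$. This has expectation at most $\sqrt{\mathbb E|x|^2/n}$. By (1), the $\phi$-part is relative-frequency estimation, which contributes $O(1/n)$ in probability.

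## 6 Discussion

| Assumption on $\mathbb P$ | Every risk is, in the interior | $\boldsymbol G_d$ realizes |
|---|---|---|
| decay $(\beta,\delta)$ | $(1+1/\beta,\,C\delta^{-1/\beta})$-Gevrey | every $(1+1/\beta,\,c\delta^{-1/\beta})$-Gevrey function |
| exponential tails | of order 2 | every function of order 2 |
| admissible | of order 2 | every function of order $<2$, and of order 2 with small $H$ |

Table 1: Decay of string length and regularity of the expected risk. The constant $C$ depends on $\alpha$, $\beta$ and the distance to the boundary, and $c$ depends on $d$ and $\beta$.

Table 1 summarizes the correspondence. The two parts of the order $1+1/\beta$ have separate sources. One factorial comes from the logarithm, since the probability of a string of length $k$ can have complex zeros at distance about $1/k$ from the real parameters. The rest comes from the moments of the length. In a Bernoulli factory there is no logarithm, and exponential tails give order 1 [13].

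A distribution of finite support has a risk that is analytic in the interior. Rapid decay is a good substitute for finite support in concentration arguments, but not in arguments that rely on analyticity. The functions used in §5.1 and §5.2 can be chosen of any order $s>1$, so the same conclusions hold with tails $\exp(-k^\beta)$ for arbitrarily large $\beta$.

The results have limits. The grammar $\boldsymbol G_d$ is designed for the purpose, and the risk is arbitrary in only $d$ of its $d+6$ parameters. Example 3.2 shows that order 2 occurs in an ordinary model, but we do not claim that such a model is universal. Our codewords have unbounded ambiguity, so the constructions do not obey the additional "derivational condition" used in the unsupervised bound of [4]. We leave open which risks occur under bounded ambiguity, and whether admissible distributions realize order 2 without the restriction on $H$.

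## 7 Conclusion

The tail of the string length determines a Gevrey class that contains the unsupervised risk of every grammar with linearly bounded derivations. A single small grammar attains every function in that class. Exponential decay therefore places no restriction on the geometry of the optimal parameters beyond closedness, and it guarantees no fixed rate of learning faster than $n^{-1/2}$.

## References

[1] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30:31–56, 1998.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993. (The plan of §4, expanding a target in waves and building each wave from sigmoidal units, goes back to this paper.)

[3] G. C. Calafiore, S. Gaubert, and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. *IEEE Transactions on Neural Networks and Learning Systems*, 31(12), 2020.

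[4] S. B. Cohen and N. A. Smith. Empirical risk minimization with approximations of probabilistic grammars. In *Advances in Neural Information Processing Systems*, pages 424–432, 2010.

[5] S. B. Cohen and N. A. Smith. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3):479–526, 2012.

[6] W. M. Czarnecki, S. Osindero, R. Pascanu, and M. Jaderberg. A deep neural network's loss surface contains every low-dimensional pattern. arXiv:1912.07559, 2019.

[7] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52(12), 2006.

[8] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

[9] S. Hanneke and M. Xu. Universal rates of ERM for agnostic learning. In *Proc. of COLT*, 2025.

[10] O. Holtz, F. Nazarov, and Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 33, 2011.

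[11] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation*, 70, 2001.

[12] E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25(6), 2005.

[13] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *The Annals of Applied Probability*, 15(1A):93–115, 2005.

[14] L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

[15] V. B. Tadić. Analyticity, convergence, and convergence rate of recursive maximum-likelihood estimation in hidden Markov models. *IEEE Transactions on Information Theory*, 56(12), 2010.

[16] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *The Annals of Statistics*, 32(1):135–166, 2004.

[17] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
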